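# Near-Optimal Finite Functional Filters in Polynomial Time for Stationary Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension reduction for functional time series (FTS) has two costs: the number $K$ of score series and the total number $n$ of lags used to rebuild the curves. The best reduction solves an eigenproblem when $n=0$ or $n=\infty$, but the problem is non-convex in between. We study it for stationary FTS whose spectral density has trace at most $B$, assuming no eigengap, smoothness or factor structure. For a spectral density given as a matrix trigonometric polynomial, such as a periodogram, we construct a randomized algorithm that comes within $\delta B$ of the global optimum in expectation. It uses $K$ scores and $O\{nK^4\log^5(K/\delta)\}$ lags. Its running time in real arithmetic is polynomial in the input size, $K$, $n$ and $1/\delta$. For fixed $K$ and $\delta$, a second polynomial-time algorithm needs no additional lags. Without additional lags, inverse-polynomial accuracy is NP-hard. For fixed $K$ and $J>n$ fully observed, centred Gaussian curves, the resulting estimator attains the minimax excess error $B\sqrt{(n+1)/J}$ up to logarithmic factors. When $B$ is known, $n$ can be selected from the data.

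*Keywords:* Functional time series, dynamic functional principal component analysis, finite functional filter, semidefinite relaxation, minimax rate.

## 1 Introduction

Daily pollution profiles, traffic curves and intraday prices are sequences of dependent random functions. Such functional time series (FTS) are usually reduced to a few scalar score series before they are modelled or forecast (Aue et al., 2015). A useful reduction should lose little information, and it should rebuild each curve from only a few neighbouring scores.

Static functional principal component analysis (FPCA) is the best reduction that uses no lags. Dynamic FPCA (DFPCA) is the best one when infinitely many lags are allowed (Brillinger, 1981; Panaretos and Tavakoli, 2013; Hörmann et al., 2015). Guo, Tan and Huang (2024) asked for parsimony and optimality together. Their method, PADA, chooses the phase of each spectral eigenfunction so that its filter is concentrated, truncates that filter, and refits the scores as latent variables. Once the scores are refitted, however, the filters need not be orthonormal or come from eigenfunctions. Their model thus raises a question: among all representations with $K$ scores and $n$ lags, can the best be found?

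Existing work leaves three difficulties. First, truncation can be wasteful. Proposition 1 gives a moving average for which every truncated DFPCA expansion needs order $1/\delta$ lags to reach accuracy $\delta$, although order $\log^2(1/\delta)$ suffice.

Second, direct minimization is non-convex. For vector series, the criterion is that of global total least squares (Roorda and Heij, 1995; Heij et al., 1997) and of generalized dynamic principal components (Peña and Yohai, 2016). It is usually treated by local iteration (Markovsky, 2008), as is its restriction to orthonormal filters (Tkacenko and Vaidyanathan, 2006). Cifuentes (2021) gives a convex relaxation of structured low-rank approximation with a guarantee for small noise.

Third, statistical theory relies on structure. Rates for DFPCA filters require eigengaps (Guo et al., 2024; Li et al., 2025), and the consistency theorem of Smucler (2019) concerns an exact global minimizer under a factor model. The excess error of static PCA, in contrast, can be bounded without a gap (Reiß and Wahl, 2020).

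In this work, we address these difficulties for spectral densities of bounded trace. We show that lags add up over frequency bands, apart from a polylogarithmic cost per band. We then show that, on suitable bands, the problem has a semidefinite relaxation that can be rounded almost without loss and without extra scores. These facts lead to the main result, Theorem 2. The global optimum can be approached to inverse-polynomial additive accuracy in polynomial time if the lags may increase by a factor polynomial in $K$ and in the logarithm of the inverse accuracy. With no increase, this is NP-hard. To our knowledge, no earlier polynomial-time method has such a guarantee for general inputs.

We borrow several ideas. These are the rational cutoffs of Newman (1964), the link between rational and spline approximation (Petrushev and Popov, 1987), the trace argument of Landau (1967), and optimization over dyadic partitions (Donoho, 1997). The rounding combines the survey design of Sampford (1967) with volume reweighting of random vectors (Dereziński et al., 2022).

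Section 2 sets up the problem and gives the band decomposition. Section 3 presents the algorithms and the hardness result. Section 4 treats estimation error, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2 A Finite-Lag Framework for FPCA and DFPCA

Let $H=L^2([0,1],\mathbb C)$. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\mu$ for the uniform probability measure on $[-\pi,\pi]$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences. For an accuracy $\delta\in(0,1/2]$, put
$$\gamma=\delta/K,\qquad \Lambda=\log_2(K/\delta).$$

Let $\{X_j\}$ be a real, centred, weakly stationary FTS with spectral density operator $f$, normalized by $\operatorname E X_{j+h}X_j^*=\int e^{{\rm i}h\omega}f\,d\mu$. Throughout, we assume
$$\operatorname{tr}f(\omega)\le B\quad\text{for all }\omega. \tag{1}$$
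The eigenvalues of $f(\omega)$ are $\eta_1(\omega)\ge\eta_2(\omega)\ge\cdots$.

### 2.1 Finite Functional Filters

A *bank* $\Phi=(\phi_1,\dots,\phi_K)$ consists of $K$ polynomials $\phi_k(z)=\sum_{l=0}^{n_k}\phi_{kl}z^l$ with coefficients in $H$. Zero or dependent columns are allowed. Its *length* is $|\Phi|=\sum_kn_k$, and it is *real* if all $\phi_{kl}$ are real. The error of a real bank is
$$R(\Phi)=\inf_\xi\ \operatorname E\Big\|X_j-\sum_{k=1}^K\sum_{l=0}^{n_k}\phi_{kl}\,\xi_{(j+l)k}\Big\|^2,$$
where $\xi$ ranges over score series jointly weakly stationary with $X$. After a shift of the scores, the latent model of Guo et al. (2024) has this form with $n_k=2L_k$.

Let $\Pi_\Phi(\omega)$ be the orthogonal projector onto the range of $\Phi(e^{{\rm i}\omega})$. Define
$$V_A(\Phi)=\int_A\operatorname{tr}(f\Pi_\Phi)\,d\mu,\qquad V=V_{[-\pi,\pi]}.$$
Then $R(\Phi)=\operatorname E\|X_0\|^2-V(\Phi)$. For the lower bound, note that the filter $I-\Pi_\Phi$ is a contraction that annihilates every reconstruction. For the upper bound, take the scores given by the filter $(\Phi^*\Phi+\lambda I)^{-1}\Phi^*$ and let $\lambda\downarrow0$.

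Our target is
$$R_n=\inf\{R(\Phi):\Phi\text{ real},\ |\Phi|\le n\},\qquad V_n=\operatorname E\|X_0\|^2-R_n .$$
Here $R_0$ is the error of static FPCA. Every $R_n$ is at least the DFPCA error $R_\infty=\sum_{k>K}\int\eta_k\,d\mu$.

**Proposition 1 (Free Filters versus Truncated Filters).**

(a) *Suppose that $f$ is real-analytic on the circle in operator norm and that $\eta_K>0$ everywhere. Then $R_n-R_\infty\le Ce^{-c\sqrt n}$, with constants depending on $f$ and $K$.*

(b) *Let $K=1$ and $f=\operatorname{diag}(1+\cos\omega,\,1-\cos\omega)$ on the span of two real orthonormal functions. For every choice of phase, the DFPCA expansion with its own scores, truncated to $|l|\le L$, has error at least $R_\infty+c/(L+1)$.*

The series in (b) satisfies the conditions of (a). It is also serially weakly separable, but its two eigenvalue curves cross.

### 2.2 Allocation of Lags over Frequencies

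A *band* is an interval $A\subset[0,\pi]$, of length $|A|$. DFPCA treats each frequency separately, whereas a lag constraint couples all frequencies. The next result shows that this coupling amounts to a shared budget.

**Theorem 1 (Additivity of Lags).** *Assume (1), and let the bands $A_1,\dots,A_N$ partition $[0,\pi]$.*

(a) *For every real bank $\Phi$, there are complex banks $\Phi_i$ with*
$$2\sum_i|\Phi_i|\le(1+\delta)|\Phi|+CNK\Lambda^2,\qquad 2\sum_iV_{A_i}(\Phi_i)\ge V(\Phi)-C\delta B.$$

(b) *For any complex banks $\Phi_i$, there is a real bank $\Phi$ with*
$$|\Phi|\le2\sum_i|\Phi_i|+CNK\Lambda^2,\qquad V(\Phi)\ge2\sum_iV_{A_i}(\Phi_i)-C\delta B.$$

The factor 2 accounts for negative frequencies. The cost of a band does not depend on its width, on the dimension or on $|\Phi|$.

## 3 Estimation

In this section the input is a positive semidefinite function $f=\sum_{|h|\le q}c_he^{-{\rm i}h\omega}$ with real $d\times d$ coefficients, together with a bound $B$ in (1). The periodogram of $J$ curves has this form on their span, with $d,q\le J$. We count operations in real arithmetic and treat eigendecompositions and Gaussian sampling as exact.

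### 3.1 Convex Relaxation on Frequency Bands

For a band $A$ with centre $\omega_A$, define local variables $x$, $\theta$ and $\zeta$ by
$$x=\tan\frac\theta2=\frac{\tan\{(\omega-\omega_A)/2\}}{\tan(|A|/4)},\qquad \zeta=e^{{\rm i}\theta}. \tag{2}$$
Thus $A=\{|x|\le1\}$. Let $m=\lceil C\Lambda\rceil$ with $C$ sufficiently large. Let $\mathcal Q_A$ be the set of Hermitian operator trigonometric polynomials $Q$ of degree at most $m$ in $\theta$ such that
$$0\le Q(\theta)\le I,\qquad\operatorname{tr}Q(\theta)\le K\qquad\text{for all }\theta .$$
Pointwise, this is the usual convex relaxation of a projector of rank at most $K$ (Overton and Womersley, 1992). A *dyadic band of depth $j$* is one of the $2^j$ equal parts of $[0,\pi]$.

**Proposition 2 (Relaxation).** *For every bank with $|\Phi|\le n$, there is a partition of $[0,\pi]$ into at most $N_n=\lceil C(n+1)\Lambda\rceil$ dyadic bands of depth at most $D=\lceil\log_2\{(n+1)/\delta\}\rceil$. On these bands there are $Q_A\in\mathcal Q_A$, of pointwise rank at most $K$, with*
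$$\sum_A\int_A\|\Pi_\Phi-Q_A\|\,d\mu\le C\delta.$$

### 3.2 Rounding to Functional Filters

A solution of the relaxation may have large rank. Given a $d\times d$ function $Q\in\mathcal Q_A$, add $2K$ dummy coordinates and set
$$\tilde Q=(1-\gamma)Q\ \oplus\ \frac{K-(1-\gamma)\operatorname{tr}Q}{2K}\,I_{2K}.$$
Take polynomial spectral factors $G_1G_1^*=\tilde Q$ and $G_2G_2^*=\tilde Q-\tilde Q^2$. Expand the adjugate as $\operatorname{adj}(I-s\tilde Q)=\sum_rs^rM_r$, and put $M=\sum_{r\le\lceil6K\Lambda\rceil}M_r$. A *candidate* is
$$\big(G_1g_1,\ MG_2g_2,\ \dots,\ MG_2g_K\big), \tag{3}$$
where the $g_k$ are independent standard complex Gaussian vectors, constant in frequency. Weighted by squared volume, the projector onto the span of (3) has mean almost exactly $\tilde Q$ at every frequency.

**Proposition 3 (Rounding).** *Draw $\lceil K/\delta^2\rceil$ independent candidates and delete their dummy rows. Each gives a bank of length at most $CK^2\Lambda^2$. In polynomial time, one can split $A$ into at most $CK^2\Lambda^2$ bands $A'$ and assign one of these banks $\Phi_{A'}$ to each, so that*
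$$\operatorname E\Big\{\int_A\operatorname{tr}(fQ)\,d\mu-\sum_{A'}V_{A'}(\Phi_{A'})\Big\}_+\le C\delta B|A| .$$

### 3.3 Computation of Near-Optimal Filters

**Algorithm 1 (Relaxation and Rounding for Finite Functional Filters).**

*Input:* $f$, $K$, $n$, $\delta$. If $n=0$, return static FPCA.

1. For each dyadic band of depth at most $D$, solve the semidefinite program $s_A=\max_{Q\in\mathcal Q_A}\int_A\operatorname{tr}(fQ)\,d\mu$.
2. By dynamic programming on the dyadic tree, maximize $\sum_As_A$ over partitions with at most $N_n$ bands.
3. Round the solution on each selected band by Proposition 3.
4. Join all the resulting banks by Theorem 1(b).

*Output:* a real bank $\hat\Phi$ with $K$ columns.

**Theorem 2 (Complexity of the Finite-Lag Problem).** *Let $f$ be an input as above, and let $n\ge1$.*

(a) *Algorithm 1, run at accuracy $\delta/C$, takes time polynomial in $d,q,K,n,1/\delta$. Its output satisfies*
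$$|\hat\Phi|\le CK^4\Lambda^5n,\qquad \operatorname E\{R(\hat\Phi)-R_n\}_+\le\delta B .$$

(b) *For each fixed $K$ and $\delta$, a deterministic algorithm finds a real bank with*
$$|\hat\Phi|\le n,\qquad R(\hat\Phi)\le R_n+\delta B .$$
*Its running time is polynomial in $d,q,n$, with an exponent independent of $K$ and $\delta$.*

(c) *Computing $R_n$ to within $\delta B$ is NP-hard, even when $K=1$ and all data, including $n$ and $1/\delta$, are integers written in unary.*

**Remark.** Step 2 also gives a certificate, since $V_n\le2\sum_As_A+C\delta B$. The distance from optimality of any proposed bank, including that of PADA, can therefore be bounded by convex programming.

## 4 Statistical Consistencies

We now apply the algorithm to an estimate $\hat f$ based on $J\ge2$ curves. We consider two observation schemes.

**Assumption 1 (Fully observed curves).** The estimate is the periodogram $\hat f=\hat X\hat X^*$, where $\hat X=J^{-1/2}\sum_{j=1}^JX_je^{-{\rm i}j\omega}$. For some $v\ge B^2$ and every scalar $g\in L^2(\mu)$,
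$$\operatorname E\Big\|\int g\,(\hat f-\operatorname E\hat f)\,d\mu\Big\|_{\rm HS}^2\le\frac vJ\int|g|^2d\mu. \tag{4}$$

**Assumption 2 (Sparsely observed curves).** The FTS is Gaussian. We observe $Y_{ja}=X_j(t_{ja})+\tau_{ja}$ for $a=1,2$. The times are uniform on $[0,1]$, the errors are $N(0,\sigma^2)$, and all are independent of each other and of $X$. Let $e(t)$ collect the first $d$ real trigonometric basis functions, with $K\le d\le J$, and let $P_d$ project onto their span. The estimate is
$$\hat f=\tfrac12(\hat X_1\hat X_2^*+\hat X_2\hat X_1^*),\qquad \hat X_a=J^{-1/2}\sum_jy_{ja}e^{-{\rm i}j\omega},\qquad y_{ja}=Y_{ja}e(t_{ja}).$$

Section S7 shows that every Gaussian FTS satisfying (1) obeys (4) with $v=2B^2$. It also gives a cumulant condition for non-Gaussian series.

Take $\delta=J^{-4}$, and let $\hat\Phi_n$ be the output of Theorem 2(a) for $\hat f$, with $\hat\Phi_0$ given by static FPCA. Under Assumption 2, use the positive semidefinite input $\hat f+bI_d$, where $b=\sum_{j,a}\|y_{ja}\|^2$. Write
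$$\hat V(\Phi)=\int\operatorname{tr}(\hat f\Pi_\Phi)\,d\mu,\qquad r_n=K^{5/2}\log^4(2KJ)\sqrt{v(n+1)/J}.$$

**Theorem 3 (Oracle Inequality and Minimax Rate).** *Assume (1), and let $0\le n<J$.*

(a) *Under Assumption 1, $\operatorname ER(\hat\Phi_n)\le R_n+Cr_n$.*

(b) *Under Assumption 1, let $\alpha\in(0,1)$ and $\operatorname{pen}(n)=C_0r_n/\alpha$, with $C_0$ a large absolute constant. Let $\hat n$ maximize $\hat V(\hat\Phi_n)-\operatorname{pen}(n)$ over $n<J$. With probability at least $1-\alpha$,*
$$R(\hat\Phi_{\hat n})+0.9\operatorname{pen}(\hat n)\le\min_{n<J}\{R_n+1.2\operatorname{pen}(n)\}.$$

(c) *Under Assumption 2, (a) and (b) hold with $v=Cd^2(B+\sigma^2)^2$ and with $R_n$ replaced by $R_n+\operatorname E\|X_0-P_dX_0\|^2$.*

(d) *For every estimator $\hat\Phi$ with $K$ columns, of any length, based on $J$ fully observed curves, some Gaussian FTS satisfying (1) has*
$$\operatorname ER(\hat\Phi)-R_n\ge\frac{cB}K\sqrt{\frac{n+1}J}.$$

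For fixed $K$ and Gaussian curves, (a) and (d) match up to logarithms. Part (b) expresses dependency adaptivity. If static FPCA is optimal, meaning $R_0=R_\infty$, then (b) forces $\sqrt{\hat n+1}\le4/3$. Under Assumption 1, the procedure therefore returns static FPCA with probability at least $1-\alpha$.

## 5 Discussion

We have shown that finite-lag dimension reduction admits global computational and statistical guarantees without eigengaps. Treating the scores as free variables, as PADA does, is central to the argument. Only the span of the filters then matters, and spans can be cut and joined in frequency at small cost.

The results have several limits. The error is additive, and we have not analysed the bit complexity of the algorithms. The factor $K^4\Lambda^5$ is not optimized, the constant in Theorem 2(b) is very large, and we report no numerical experiments. The scores may be cross-correlated and may depend on future curves, so the guarantees concern reconstruction. We do not claim that the rate for sparse observations is optimal. It remains open whether a constant-factor increase in lags suffices for inverse-polynomial accuracy in polynomial time.

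## Supplementary Material

### S1 Preliminaries

The coefficients of finitely many banks and their conjugates span a finite-dimensional space, so we may treat banks as matrices. For a rational matrix $F$, let $\deg F$ be its McMillan degree, counting poles at infinity. We use the following standard facts.

**(F1)** The degree is subadditive under sums and products, and is invariant under Möbius substitutions. For scalar $\chi$, $\deg(\chi I_K)=K\deg\chi$. If $F$ has $K$ columns, some bank of length at most $\deg F$ has the same range at all but finitely many points. This bank is real if $F$ is real (Forney, 1975; Kailath, 1980, Ch. 6).

**(F2)** A positive semidefinite matrix trigonometric polynomial of degree $m$ equals $GG^*$ for a matrix polynomial $G$ of degree at most $m$. This is the Fejér–Riesz theorem; see Ephremidze and Lagvilava (2010) for the singular case.

**(F3)** A bank of length $n$ has the same range, at all but finitely many points, as a product
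$$U=\prod_{i=1}^{n'}\{I+(b_i-1)P_i\}\;U_0,\qquad n'\le n.$$
Here the $b_i$ are automorphisms of the unit disc, the $P_i$ are rank-one orthogonal projectors, and $U_0$ is a constant partial isometry with $K$ columns. This is the factorization of Potapov (1960), applied to the inner factor of a minimal polynomial basis. On the circle,
$$UU^*=\Pi_\Phi\ \text{ a.e.},\qquad \int\|U'\|\,d\omega\le2\pi n. \tag{5}$$

**(F4)** Let $\mathbb P_+$ project $L^2$ onto the nonnegative frequencies, and put $\mathbb P_-=I-\mathbb P_+$ and $\Gamma_F=\mathbb P_+F\mathbb P_-$. For rational $F$ without poles on the circle, Kronecker's theorem gives
$$\operatorname{rank}\Gamma_F+\operatorname{rank}\mathbb P_-F\mathbb P_+=\deg F.$$
If $\Gamma_F$ is within $\gamma$ of an operator of rank $k$, then $\|\Gamma_{F-F_1}\|\le\gamma$ for some rational $F_1$ of degree at most $k$, analytic in the closed disc. This is the matrix Adamjan–Arov–Krein theorem (Peller, 2003, Chs. 2 and 4).

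We also use two elementary inequalities. Let $\Pi_F$ project onto the range of $F$, let $U$ be a partial isometry, and let $P$ be a constant orthogonal projector. Then
$$\Pi_F\ge UU^*-2\|F-U\|\,I,\qquad \Pi_{PF}\ge P\Pi_FP. \tag{6}$$
The first follows from $\Pi_F\ge\Pi_FUU^*\Pi_F$ and $\|(I-\Pi_F)U\|\le\|F-U\|$. The second holds because $P\Pi_FP$ is a positive contraction with range inside that of $PF$. In particular, if $f$ acts on $\mathbb C^d$, it suffices to consider banks in $\mathbb C^d$.

In (2), the map $z\mapsto\zeta$ is an automorphism of the disc, and the disc corresponds to $\operatorname{Im}x>0$. Clearing denominators column by column turns a bank in $x$ or $\zeta$ into a bank in $z$ with the same range and no greater length. Differentiating (2) gives
$$d\omega\le|A|\,dx\ \text{ everywhere},\qquad d\omega\le|A|\,d\theta\ \text{ on }A. \tag{7}$$

**Lemma 1.** *There is a real rational function $\chi(x)$ of degree at most $C\Lambda^2$ such that $0\le\chi\le1$ on $\mathbb R$, $\chi\le\gamma^2$ for $|x|\ge1$, and $\int_{\mathbb R}|\chi-1_{[-1,1]}|\,dx\le\gamma^2$.*

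*Proof.* Put $a=1-2^{-r}$ and $y=(a^2-x^2)/(a^2+x^2)$. Following Newman (1964), set
$$p(y)=\prod_{k=0}^r(y+2^{-k})^r,\qquad \chi=\frac{p(y)^2}{p(y)^2+p(-y)^2}.$$
For $y\in[2^{-r},1]$, every ratio $|y-2^{-k}|/(y+2^{-k})$ is at most 1, and one is at most $1/3$. Hence $1-\chi\le9^{-r}$ there.

For $y\le-2^{-r}$, symmetry and the factor $k=0$ give
$$\chi\le\min\{9^{-r},(a/x)^{4r}\}\le3^{-r}a^2/x^2.$$
This range includes all $|x|\ge1$. The sets $\{|y|<2^{-r}\}$ and $\{a<|x|<1\}$ have length $O(2^{-r})$ in $x$. Take $r=\lceil2\Lambda+C\rceil$. ∎

### S2 Proof of Theorem 1

*Part (b).* Let $U_i$ represent $\Phi_i$ as in (F3), and let $\chi_i$ be the cutoff of Lemma 1 in the variable of $A_i$. Let $F$ be $\sum_i\chi_iU_i$ plus the same function with conjugated coefficients. It is real, and (F1) gives
$$\deg F\le2\sum_i|\Phi_i|+CNK\Lambda^2.$$
Let $U^\circ$ equal $U_i$ on $A_i$, with $U^\circ(-\omega)=\overline{U^\circ(\omega)}$. By (7), $\int\|F-U^\circ\|\,d\mu\le\gamma^2$. Now apply (F1), (6) and (1), using $f(-\omega)=\overline{f(\omega)}$.

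*Part (a).* Let $n=|\Phi|$, and take $U$ from (F3). Let $L^2_-$ be the range of $\mathbb P_-$ on $\mathbb C^K$-valued functions. The kernel of $\Gamma_U$ in $L^2_-$ has codimension at most $n$ and is invariant under multiplication by $\bar z$. By the Beurling–Lax theorem, it equals $\Theta L^2_-$ for a unitary-valued function $\Theta$. Its orthogonal complement $\mathcal K$ in $L^2_-$ has projector
$$P=\mathbb P_--\Theta\mathbb P_-\Theta^* .$$
The measure $\nu(A)=\operatorname{tr}(P1_AP)$ is absolutely continuous, with total mass at most $n$. Conjugating the coefficients of $U$ reflects $\nu$. It also preserves the range, because $\Phi$ is real. We may therefore assume $\nu([0,\pi])\le n/2$.

Fix a band $A$. Let $\chi$ be its cutoff, of degree $r\le C\Lambda^2$. By (F4), the commutator $[\chi,\mathbb P_-]$ has rank at most $Kr$, so $[\chi,P]$ has rank at most $2Kr$.

Let $\mathcal G\subset\mathcal K$ be spanned by the right singular vectors of $\chi P$ with singular values above $\gamma$. The subspace $\mathcal G_0=\{g\in\mathcal G:\chi g\in\mathcal K\}$ has codimension at most $2Kr$ in $\mathcal G$. For $g\in\mathcal G_0$,
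$$\|1_{A^c}\chi g\|\le\gamma^2\|g\|\le\gamma\|\chi g\| .$$
Taking the trace over $\chi\mathcal G_0\subset\mathcal K$ gives $\nu(A)\ge(1-\gamma^2)\dim\mathcal G_0$. Hence $\dim\mathcal G\le(1+\delta)\nu(A)+2Kr$.

Next write
$$\Gamma_{\chi U}=\Gamma_U\,P\chi\,\mathbb P_-+\mathbb P_+U\,\mathbb P_+\chi\mathbb P_- .$$
The last term has rank at most $Kr$, and $\|\Gamma_U\|\le1$. Thus $\Gamma_{\chi U}$ is within $\gamma$ of an operator of rank at most $(1+\delta)\nu(A)+3Kr$.

For a disc automorphism $\varphi$, the unitary map $g\mapsto\sqrt{\varphi'}\,g\circ\varphi$ commutes with $\mathbb P_\pm$. The last conclusion therefore also holds in the variable $\zeta$. In that variable, take $F_1$ from (F4).

Apply $\Gamma_{\chi U-F_1}$ to $\bar\zeta$ times each coordinate vector. This shows that the strictly positive frequency part of $\chi U-F_1$ has $L^2({\rm HS})$ norm at most $\sqrt K\gamma\le\delta$. Its remaining part $F_2$ is rational, of degree $\operatorname{rank}\mathbb P_-\chi U\mathbb P_+\le Kr$. By (7) and Lemma 1, the function $F=F_1+F_2$ satisfies
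$$\deg F\le(1+\delta)\nu(A)+4Kr,\qquad\int_A\|F-U\|\,d\omega\le C\delta|A| .$$
Apply (F1) and (6), and sum over the bands. ∎

### S3 Proof of Proposition 1

(a) Near any $\omega_0$, the eigenvalues that are at least $\eta_K(\omega_0)$ at $\omega_0$ form a finite isolated system. They have analytic branches with analytic orthonormal eigenfunctions (Kato, 1995, §§II.6 and VII.1). Distinct branches cross only at isolated points.

By compactness, $[0,\pi]$ splits into finitely many bands on each of which $K$ leading orthonormal eigenfunctions extend analytically to $|x|\le2$. Their Taylor polynomials of degree $O(\Lambda)$ are within $\gamma$ on the band. By (6) and Theorem 1(b), a bank of length $O(\Lambda^2)$ has error $R_\infty+O(\delta)$. Solving for $\delta$ gives the claim.

(b) Let $\psi$ be a unit leading eigenfunction with any phase, and let $p$ be its Fourier sum of degree $L$. The residual of the full expansion is uncorrelated with the scores. The excess error is therefore
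$$\int\eta_1\|\psi-p\|^2d\mu\ \ge\ \tau:=\int\|\psi-p\|^2d\mu.$$
We may assume $\tau\le1/(L+1)$. A de la Vallée Poussin kernel $k$ reproduces $p$ and has $\|k\|_1\le3$ and $\|k\|_2^2\le4(L+1)$. From $p=k*\psi+k*(p-\psi)$ we get $\|p\|_\infty\le5$. Bernstein's inequality then gives $\|p'\|_\infty\le5L$.

For $0<t<1/\{10(L+1)\}$, the two values $p(\pi/2\pm t)$ differ by at most 1. The values $\psi(\pi/2\pm t)$ are orthogonal unit vectors, so they differ by $\sqrt2$. Integrating over $t$ gives $\tau\ge c/(L+1)$. ∎

### S4 Proof of Proposition 2

Take $U$ from (F3). Let $\nu$ now denote the sum of the harmonic measures on the circle seen from the zeros of the $b_i$. Its mass is at most $n$. For a band $A$, put $A^*=\{|x|\le16\}$, and call $A$ *good* if $\nu(A^*)<1/2$.

By (7), the sets $A^*$ of a given depth have bounded overlap. Each depth therefore has at most $Cn$ bad bands. Starting from $[0,\pi]$, bisect bad bands until depth $D$. The resulting partition has at most
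$$1+\sum_{j<D}\min(2^j,Cn)\le C(n+1)\Lambda$$
members. Its bad members have total measure at most $C\delta$, and we set $Q_A=0$ on them.

Let $A$ be good, and let $a_i$ be the zeros of the $b_i$ in the upper half of the $x$-plane. The interval $[-16,16]$ has harmonic measure at least $1/2$ from any point with $|a|\le16$. Hence every $|a_i|>16$. The harmonic measure from $a_i$ is then at least $8\operatorname{Im}a_i/(\pi|a_i|^2)$, so $\sum_i\operatorname{Im}a_i/|a_i|^2\le\pi/16$. For complex $|x|\le8$,
$$|b_i|^2=\frac{|x-a_i|^2}{|x-\bar a_i|^2}\le1+128\,\frac{\operatorname{Im}a_i}{|a_i|^2}.$$
Thus $U$ is analytic on this disc, with $\|U\|\le e^{4\pi}$.

Let $G$ be its Taylor polynomial of degree $r=\lceil\Lambda+C\rceil$. Cauchy's estimates give $\|G-U\|\le\gamma$ on $[-4,4]$ and $\|G\|^2\le C(1+x^2)^r$ on $\mathbb R$. Define
$$u=\frac1{1+x^2},\qquad \beta=\Pr\{\operatorname{Bin}(m,u)\ge m/3\},\qquad Q_A=\frac{\beta\,GG^*}{(1+\gamma)^2},$$
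where $m$ is at least a large constant multiple of $r$.

On $A$ we have $u\ge1/2$, so Hoeffding's inequality gives $1-\beta\le e^{-m/18}\le\gamma$. Hence $\|Q_A-\Pi_\Phi\|\le C\gamma$ a.e. on $A$. For $|x|\ge4$, the bound $\beta\le2^mu^{m/3}$ gives
$$\beta\|G\|^2\le C\,17^r(8/17)^{m/3}\le1.$$
So $0\le Q_A\le I$ everywhere, and its rank and trace are at most $K$. Finally, $(1+x^2)^mQ_A$ is a polynomial in $x$ of degree at most $4m/3+2r\le2m$. Therefore $Q_A$ is a trigonometric polynomial of degree at most $m$ in $\theta$. ∎

### S5 Proof of Proposition 3

The matrix $M_r$ is homogeneous of degree $r$ in the entries of $\tilde Q$. After its columns are multiplied by powers of $\zeta$, a candidate is therefore a bank of length at most
$$n_1=K(2\lceil6K\Lambda\rceil+2)m\le CK^2\Lambda^2.$$
Extend $f$ by zero on the dummy coordinates. By (6), deleting the dummy rows at the end cannot reduce $\operatorname{tr}(f\Pi)$. For a candidate $\Phi$, write $w=\det\Phi^*\Phi$ and $h=\operatorname{tr}(f\Pi_\Phi)\in[0,B]$.

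*Step 1: the weighted mean.* Fix $\theta$, and work in an orthonormal eigenbasis of $\tilde Q(\theta)$. Its eigenvalues $\rho_i$ lie in $[0,1-\gamma]$ and sum to $K$. At least $2K$ of them are positive. Put $o_i=\rho_i/(1-\rho_i)$.

The $i$th eigenvalue of $M_r$ is the coefficient of $s^r$ in $\prod_{j\ne i}(1-s\rho_j)$. Its modulus is at most $K^r/r!\le e^{2K}2^{-r}$. Concavity of $\log(1-\rho)$ gives $\prod_{j\ne i}(1-\rho_j)\ge\gamma^{2K}$. The $i$th eigenvalue of $M$ thus equals this product up to a factor in $[1-\gamma,1+\gamma]$.

The entries of (3) are independent in this basis. In row $i$, the first has variance $\rho_i$ and the others have a common variance $\lambda_i$. This variance equals $\det(I-\tilde Q)^2o_i$ up to a factor in $[(1-\gamma)^2,(1+\gamma)^2]$. For a set $S$ of $K$ rows, expanding the determinant gives
$$\operatorname E|\det\Phi_S|^2=(K-1)!\sum_{j\in S}\rho_j\prod_{i\in S\setminus j}\lambda_i .$$
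Write $o^S=\prod_{i\in S}o_i$. Up to a common constant and factors in $[e^{-C\delta},e^{C\delta}]$, these expectations are Sampford's weights
$$p(S)=\sum_{j\in S}\rho_j\,o^{S\setminus j}=o^S\sum_{j\in S}(1-\rho_j).$$
The normalized weights have inclusion probabilities exactly $\rho_i$ (Sampford, 1967). Indeed, let $\rho_i>0$, and let $T$ run over the sets of size $K-1$ that omit $i$. Then
$$\sum_{S\not\ni i}p(S)=\sum_To^T\sum_{j\notin T\cup i}\rho_j=\sum_To^T\sum_{j\in T\cup i}(1-\rho_j)=o_i^{-1}\sum_{S\ni i}p(S).$$

By Cauchy–Binet, $w=\sum_S|\det\Phi_S|^2$ and $w(\Pi_\Phi)_{ii}=\sum_{S\ni i}|\det\Phi_S|^2$. The matrix $\operatorname E(w\Pi_\Phi)$ is diagonal, because multiplying rows by phases preserves the law of $\Phi$. Hence $\operatorname E(w\Pi_\Phi)/\operatorname Ew\ge e^{-C\delta}\tilde Q$, and
$$\bar h:=\operatorname E(wh)/\operatorname Ew\ \ge\ \operatorname{tr}(fQ)-C\delta B. \tag{8}$$

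*Step 2: few candidates suffice.* Minors containing a row with $\rho_i=0$ vanish. In any other minor, divide row $i$ by $\sqrt{\lambda_i}$. By Gram–Schmidt, its squared modulus is the squared norm of its first column times independent Gamma variables with shapes $1,\dots,K-1$. The ratio of its second moment to its squared mean is thus at most $2\prod_{k<K}(1+1/k)=2K$. Minkowski's inequality gives $\operatorname Ew^2\le2K(\operatorname Ew)^2$.

Index the $t_0=\lceil K/\delta^2\rceil$ candidates by $t$, and put $p_t=w_t/\sum_sw_s$. At the fixed $\theta$, rescale so that $\operatorname Ew=1$. Then
$$\sum_tp_th_t-\bar h=\Big(1-\frac1{t_0}\sum_tw_t\Big)\sum_tp_th_t+\Big(\frac1{t_0}\sum_tw_th_t-\bar h\Big).$$
Each term has mean absolute value at most $B\sqrt{2K/t_0}$. With (8), this yields
$$\operatorname E\int_A\Big\{\operatorname{tr}(fQ)-\sum_tp_th_t\Big\}_+d\mu\le C\delta B|A| . \tag{9}$$

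*Step 3: few switches suffice.* Fix the candidates. Stack all their $K\times K$ minors in one polynomial column of degree at most $n_1$, which is almost surely nonzero. By (F3), this column is proportional to a unit vector $u(\theta)$ with $\int\|u'\|\,d\theta\le2\pi n_1$. Each $p_t$ is the squared norm of a block of $u$. The vector $(p_t)$ therefore has total $\ell^1$ variation at most $4\pi n_1$.

Split $A$ into $\lceil n_1/\delta\rceil$ equal cells, and freeze $(p_t)$ at one point of each cell. This changes $\int_A\sum_tp_th_t\,d\mu$ by at most $C\delta B|A|$.

An *assignment* chooses one candidate for each cell. Its *value* is the integral of the chosen $h_t$. Draw a random assignment with the frozen marginals, coupling consecutive cells maximally. Its mean value is the frozen integral, and its mean number of switches is at most $s=2\pi n_1$.

We extract a single assignment by patching two, in the spirit of Berger et al. (2011). The pair of means lies in the convex hull of the finitely many pairs (switches, value). Move it vertically to the upper boundary of this hull. It becomes a mixture, with weights $1-\lambda$ and $\lambda$, of two assignments with $s_1\le s_2$ switches. Here $s_1\le s$ and $\lambda s_2\le s$.

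If the first assignment has at least the value of the second, use it. Otherwise, consider the $s_2+1$ constant runs of the second. Follow the second on the $\lceil\lambda(s_2+1)\rceil$ runs where it gains most over the first, and follow the first elsewhere. The result has at least the value of the mixture, and at most $3s+4$ switches.

Dynamic programming over the cell, the current candidate and the number of switches finds the best assignment with at most $3s+4$ switches. It needs only the cell integrals of the $h_t$, so the minors are never computed. Together with (9), this proves the proposition. ∎

### S6 Proof of Theorem 2

*Part (a).* Proposition 2 gives $V_n\le2\sum_As_A+C\delta B$ for the partition selected in Step 2. Proposition 3 and Theorem 1(b) then give $\operatorname E\{V_n-V(\hat\Phi)\}_+\le C\delta B$. There are at most $Cn\Lambda\cdot K^2\Lambda^2$ final bands. Each contributes at most $CK^2\Lambda^2$ to the length, which gives the stated bound.

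There are $O(n/\delta)$ dyadic bands. By (F2), each of the three inequalities defining $\mathcal Q_A$ is represented by a positive semidefinite Gram matrix of order at most $d(m+1)$. These programs are bounded and strictly feasible, and are solved to within $\delta B|A|$ in polynomial time.

The factorizations in (F1)–(F3) reduce to linear algebra and eigenproblems of polynomial size. The $M_r$ follow from the Faddeev–LeVerrier recursion. By (5) and Bernstein's inequality, every integrand has variation at most $B$ times a polynomial in the parameters. Riemann sums of polynomial size therefore suffice.

*Part (b).* We may assume that $1/\delta\ge8$ is an integer, and it suffices to reach error $C\delta B$. Put $k_0=\lceil C_1K\Lambda^2/\delta^2\rceil$, with $C_1$ large.

We first maximize $V_A$ over banks of length at most $k\le k_0$, up to an error $C\delta B|A|$. Let $P$ project onto the leading $r=\lceil(k_0+K)/\delta^2\rceil$ eigenvectors of $\int_Af\,d\mu$, or onto the whole space if $d\le r$. The remaining eigenvalues are at most $B\mu(A)/r$. The coefficients of the bank span at most $k_0+K$ dimensions, so
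$$\int_A\|\Pi_\Phi(I-P)f^{1/2}\|_{\rm HS}^2\,d\mu\le\delta^2B\mu(A).$$
By (6) and the triangle inequality, $V_A(P\Phi)\ge V_A(\Phi)-2\delta B\mu(A)$.

In dimension at most $r$, the functions $\theta\mapsto\Pi_\Phi$ are bounded and, by (5), have variation at most $4\pi k$. They form a totally bounded subset of $L^1(d\theta)$. Fix a finite $\delta$-net of such banks in the variable $\zeta$, for each $k\le k_0$ and each dimension at most $r$. These nets depend only on $K$ and $\delta$. By (7), trying all members of the relevant net solves the local problem.

If $n\le k_0$, the same search over real banks in $z$, on the whole circle, proves the claim.

If $n>k_0$, use $N=\lfloor\delta n/(C_1K\Lambda^2)\rfloor\ge1/\delta$ equal bands. Apply Theorem 1(a) to a nearly optimal bank. The local lengths sum to at most $(1+2\delta)n/2$. Replace the $\lceil4\delta N\rceil$ longest local banks by zero, which loses at most $5\delta B$. The remaining lengths sum to at most $(1-2\delta)n/2$, and each is at most $n/(4\delta N)\le k_0$.

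The algorithm solves the local problem for every band and every $k\le k_0$. It then allocates the budget $(1-2\delta)n/2$ by knapsack dynamic programming. By the preceding paragraph, twice the total local value is at least $V_n-C\delta B$. Theorem 1(b) joins the chosen banks into one of length at most $(1-2\delta)n+CNK\Lambda^2\le n$.

*Part (c).* Take a graph with $p$ vertices, at least one edge, and clique number $\kappa$. Number its edges $e=1,2,\dots$, and let $n$ be twice their number. Put $a=C_2p^3$, with $C_2$ a large integer. Define $T(z)x$, for $x\in\mathbb C^p$, by stacking four blocks:

1. $x$;
2. $z^nx$;
3. $x_i+z^ex_j$ for each edge $e=\{i,j\}$ with $i<j$;
4. $a-2-\deg(i)$ copies of $x_i$ for each vertex $i$.

Then $\|T\|^2\le2a$ on the circle. For a real unit vector $x$,
$$\|Tx\|^2=a+g_x,\qquad g_x(\omega)=2\sum_ex_ix_j\cos(e\omega),\qquad|g_x|\le p.$$
We have $\int g_x\,d\mu=0$ and $\int g_x^2\,d\mu=2\sum_ex_i^2x_j^2$. The maximum of the latter over unit vectors is $1-1/\kappa$ (Motzkin and Straus, 1965). Consequently,
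$$S:=\max_x\int\frac{d\mu}{a+g_x}=\frac1a+\frac{1-1/\kappa}{a^3}+O\Big(\frac p{a^4}\Big).$$
Distinct values of $1/\kappa$ differ by at least $p^{-2}$. Knowing $S$ to within $2a^{-4}$ therefore determines $\kappa$.

Let $E$ extract the first block. With $\lambda=C_3a^{10}$ for a large integer $C_3$, define
$$f=\lambda\{6aI-(I-TE)^*(I-TE)\}+E^*E\ \ge0 .$$
Its dimension, degree, integer coefficients and trace bound are polynomial in $p$. For a nonzero real $\phi$ of degree at most $n$,
$$V(\phi)=6a\lambda-\lambda\int\frac{\|\phi-TE\phi\|^2}{\|\phi\|^2}\,d\mu+\int\frac{\|E\phi\|^2}{\|\phi\|^2}\,d\mu .$$
Taking $\phi=Tx$ shows that $V_n\ge6a\lambda+S$.

Conversely, suppose that $V(\phi)\ge6a\lambda$, and normalize $\|\phi\|_{L^2}=1$. Since $\|\phi\|_\infty^2\le n+1$,
$$\|\phi-TE\phi\|_{L^2}\le\epsilon:=\sqrt{(n+1)/\lambda}.$$
The second block of $\phi$ has no power above $z^n$. Hence $\|E\phi-x\|_{L^2}\le\epsilon$, where $x=E\phi(0)$. It follows that $\|\phi-Tx\|_{L^2}\le C\sqrt a\,\epsilon$.

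In particular, $\|Tx\|_{L^2}\ge1/2$, and so $\|Tx\|\ge1/3$ pointwise. Therefore $\int\|\Pi_\phi-\Pi_{Tx}\|\,d\mu\le C\sqrt a\,\epsilon$. Since $n+1\le a$, a large $C_3$ gives $V(\phi)\le6a\lambda+S+a^{-4}$. Computing $R_n$ to within $a^{-4}$ thus determines the clique number, which is NP-hard. ∎

### S7 Proof of Theorem 3

*Verification of (4).* Let $g_h$ be the Fourier coefficients of $g$, and let $G=(g_{j-j'})_{j,j'\le J}$. Then $\|G\|_{\rm HS}^2\le J\|g\|_2^2$. Fix a real orthonormal basis of $H$. Let $X^a$ be the $J$-vector of $a$th coordinates, with covariance matrix $\Sigma_a$.

The $(a,b)$ entry of $\int g\hat f\,d\mu$ is $J^{-1}(X^a)^\top GX^b$. For Gaussian data, its variance is at most $2J^{-2}\operatorname{tr}(\Sigma_aG\Sigma_bG^*)$. The matrix $\sum_a\Sigma_a$ is Toeplitz with symbol $\operatorname{tr}f\le B$. Summing over $a$ and $b$ gives $v=2B^2$.

For a fourth-order stationary series with $\operatorname E\|X_0\|^4<\infty$, the same calculation has one more term. Since $|g_h|\le\|g\|_2$, it suffices to add to $v$ the quantity
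$$\sum_{h_1,h_2,h_3}\Big|\sum_{a,b}\operatorname{cum}(X^a_{h_1},X^b_{h_2},X^a_{h_3},X^b_0)\Big|,$$
provided that it is finite.

Under Assumption 2, write $y_{ja}=P_dX_j+u_{ja}$. Given $X$, the $u_{ja}$ are independent and centred. Their conditional second moments are at most $s_j=2d(\|X_j\|^2+\sigma^2)$, and $\operatorname Es_j^2\le Cd^2(B+\sigma^2)^2$. Expand $J^{-1}\sum g_{j-j'}y_{j1}y_{j'2}^\top$ into terms of degree zero, one and two in $u$.

- The term without $u$ was bounded above.
- A linear term has second moment at most $J^{-2}\sum_j\operatorname Es_j\|w_j\|^2$, where $w_j=\sum_{j'}g_{\pm(j-j')}P_dX_{j'}$. This vector is Gaussian, with $\operatorname E\|w_j\|^2\le B\|g\|_2^2$.
- The quadratic term has second moment at most $J^{-2}\sum|g_{j-j'}|^2\operatorname Es_js_{j'}$.

Cauchy–Schwarz gives (4) with $v=Cd^2(B+\sigma^2)^2$.

**Lemma 2.** *Under Assumption 1, with $\delta=J^{-4}$, there is a random variable $Z$ with $\operatorname EZ\le C\sqrt{Kv\Lambda^3/J}$ such that*
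$$|\hat V(\Phi)-V(\Phi)|\le Z\sqrt{|\Phi|+1}\quad\text{for all real banks }\Phi.$$
*Under Assumption 2, the same holds for real banks in the range of $P_d$.*

*Proof.* In the second case, replace $f$ by $P_dfP_d$. In both cases, $\operatorname E\hat f=F_J*f$, where $F_J$ is the Fejér kernel. Let $n=|\Phi|$. By (5), the bias is at most
$$B\int\|\Pi_\Phi-F_J*\Pi_\Phi\|\,d\mu\le B\min\{1,Cn\log J/J\}\le CB\sqrt{n\Lambda/J}.$$

Put $\Delta=\hat f-\operatorname E\hat f$. Applying (4) to each Fourier coefficient gives $\operatorname E\|\Delta\|^2_{L^2({\rm HS})}\le2v$. If $n\ge J$, the bound $\sqrt K\|\Delta\|_{L^2({\rm HS})}$ on the random term suffices.

If $n<J$, restrict to $[0,\pi]$ by symmetry and apply Proposition 2. The depth is at most $C\Lambda$. Each $\Pi_\Phi-Q_A$ has rank at most $2K$ and norm at most 1. Replacing $\Pi_\Phi$ by the $Q_A$ therefore costs at most $C\sqrt{K\delta}\,\|\Delta\|_{L^2({\rm HS})}$.

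Let $Z_A$ be the norm of the projection of $\Delta$, in $L^2(A,\mu;{\rm HS})$, onto trigonometric polynomials of degree $m$ in $\theta$. Applying (4) to an orthonormal scalar basis gives $\operatorname EZ_A^2\le(2m+1)v/J$. By Cauchy–Schwarz,
$$\Big|\sum_A\int_A\operatorname{tr}(\Delta Q_A)\,d\mu\Big|\le\sum_AZ_A\sqrt{K\mu(A)}\le\sqrt{KN_n}\Big\{\sum_{A'}\mu(A')Z_{A'}^2\Big\}^{1/2},$$
where $A'$ runs over all dyadic bands of depth at most $C\Lambda$. The last sum does not depend on $\Phi$, and its mean is at most $C\Lambda^2v/J$. Collecting these bounds defines $Z$. ∎

*Parts (a) and (b).* Let $\epsilon_n=\{\sup_{|\Phi|\le n}\hat V(\Phi)-\hat V(\hat\Phi_n)\}_+$. The periodogram has trace at most $\hat B=\sum_j\|X_j\|^2$, and $\operatorname E\hat B\le JB$. By Theorem 2(a), $\operatorname E\sum_{n<J}\epsilon_n\le C\sqrt v/J$. Put
$$d_n=CZK^2\Lambda^{5/2}\sqrt{n+1}.$$
By Lemma 2, $d_n$ bounds $|\hat V-V|$ at $\hat\Phi_n$ and at every real bank of length at most $n$. Hence $V_n-V(\hat\Phi_n)\le2d_n+\epsilon_n$, which gives (a).

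Apply Markov's inequality to $Z$ and to $\sum_n\epsilon_n$. With probability at least $1-\alpha$, both $d_n$ and $\epsilon_n$ are at most $0.1\operatorname{pen}(n)$ for all $n<J$. On this event,
$$V(\hat\Phi_{\hat n})-0.9\operatorname{pen}(\hat n)\ge\hat V(\hat\Phi_{\hat n})-\operatorname{pen}(\hat n)\ge\hat V(\hat\Phi_n)-\operatorname{pen}(n)\ge V_n-1.2\operatorname{pen}(n).$$
This is (b).

*Part (c).* Projecting a reconstruction shows that $R(P_d\Phi)\le R(\Phi)+\operatorname E\|X_0-P_dX_0\|^2$. We may therefore compare with banks in $\mathbb R^d$. Replacing dependent columns by suitable constant columns enlarges the range to rank $K$ without increasing the length.

Adding $bI_d$ raises the objective of such a competitor by $bK$, and raises that of the output by at most $bK$. So the optimization guarantee transfers to $\hat V$. The input has trace at most $\hat B=2db$, and $\operatorname E\hat B\le CJ^2\sqrt v$. The proof of (a) and (b) now applies.

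*Part (d).* We use Assouad's method. By scaling, take $B=K+1$. Split $[0,\pi]$ into $N=n+1$ equal bands. Let $\tau$ be an even function with independent uniform signs on these bands. With $a=c_0\sqrt{N/J}\le1/2$, set
$$f_\tau=I_{K+1}+a\tau\operatorname{diag}(1,-1,0,\dots,0).$$

The function $s=F_N*\tau$ is even, has degree at most $n$, and satisfies $|s|\le1$. By the scalar Fejér–Riesz theorem, there are real polynomials $p_\pm$ of degree at most $n$ with $|p_\pm|^2=(1\pm s)/2$. Take the column $(p_+,p_-,0,\dots,0)$ together with the last $K-1$ coordinate vectors. This bank gives $V_n\ge K+a\int\tau s\,d\mu$.

The kernel $F_N$ is nonnegative, and $F_N(t)\ge4N/\pi^2$ for $|t|\le\pi/N$. The average of $\int\tau s\,d\mu$ over the signs is therefore at least $2/\pi^2$.

Any estimator satisfies $V(\hat\Phi)\le K+a\int\tau\hat s\,d\mu$, where $\hat s=(\Pi_{\hat\Phi})_{11}-(\Pi_{\hat\Phi})_{22}\in[-1,1]$. The mean of $\int\tau\hat s\,d\mu$ is at most the largest total variation distance between two data laws that differ in one sign.

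The covariance matrices of two such laws have spectra in $[1/2,3/2]$. Their squared Hilbert–Schmidt distance is at most $8Ja^2/N=8c_0^2$, so their Kullback–Leibler divergence is at most $Cc_0^2$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/\pi^2$. The average excess error is then at least $a/\pi^2$, and so is the excess error for some $\tau$. ∎
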